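# A square-root law for the worst-case identifiability of max-autoregressive moving average processes from their extremal moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extremal index and the lagged asymptotic dependence coefficients have been proposed as moments for fitting Max-ARMA$(p,q)$ processes to extreme river flows. We determine how little these moments can reveal. For all $p\ge1$ and $q\ge3$ we construct an open set of parameters on which distinct parameters give distinct processes, yet every model belongs to a continuum with the same extremal index and the same dependence coefficient at every lag. On this set the $q$ moving average coefficients affect the moments through at most $\sqrt{2q}+O(q^{1/4})$ combinations. For fixed $p$, the order $\sqrt q$ is best possible: among models with positive coefficients satisfying natural non-redundancy constraints, any family with common moments has codimension at least $\sqrt q/(6p^3)-1$. The proposed fitting criterion is exactly constant along our families, whatever the data. For $p=1$, the limiting probability of $q$ consecutive exceedances can vary within a family by a factor arbitrarily close to $q+1$.

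*Keywords: extremal index, extremogram, identifiability, max-autoregressive moving average processes, method of moments.*

## 1 Introduction

A river in flood rises to a peak and then recedes roughly exponentially. The max-autoregressive moving average, Max-ARMA$(p,q)$, processes of Davis and Resnick (1989) reproduce this pattern, with the $p$ autoregressive coefficients controlling the recession and the $q$ moving average coefficients shaping the early part of each event. D'Arcy and Tawn (2024) derived their extremal index $\theta$ and their asymptotic dependence coefficients $\chi_\kappa$, and fitted the model to the River Thames by matching $p+q+2$ of these *extremal moments*. Their selected model, of order $(3,3)$, rises to its peaks too quickly, and they suggest a much larger $q$ as a remedy.

This raises the question of how many parameters the extremal moments can support. The linear analogy is encouraging, as the autocorrelations of a causal, invertible ARMA process without common factors determine all $p+q$ coefficients (Brockwell and Davis, 1991). We show that the analogy fails. For fixed $p$, the worst-case number of parameters that the moments determine is of exact order $\sqrt q$, even if every lag is used and the moments are known without error. The worst-case order is attained on an open set of parameters, so it is not caused by coincidences between coefficients.

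It is known that $\chi_\kappa$, a case of the extremogram of Davis and Mikosch (2009), does not determine a general max-stable process. Strokorb et al. (2015) exhibit processes from different classes that share this function, and show that a radially non-increasing storm shape can be recovered from it. Ehlert and Schlather (2010) relate its finite-range versions on a grid to correlation functions of sets, a viewpoint that we also use. Different sets can have the same correlation function (Rosenblatt and Seymour, 1982), which gives particular moving maxima processes with the same $\chi_\kappa$. Gissibl et al. (2018) study recovery from tail dependence coefficients for max-linear models on directed graphs. These works do not address the dimension of the ambiguity within a Max-ARMA model of given order. We know of no earlier result showing that this dimension is positive on an open set of identifiable parameters, or bounding it.

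Section 2 sets out the model. Section 3 gives the construction and the matching bound. Section 4 draws the consequences for inference, and Section 5 gives examples. The proofs are collected in Section 6, and Section 7 discusses what remains open.

## 2 Model definition and parameter constraints

Let $p,q\ge1$. A Max-ARMA$(p,q)$ process satisfies

$$X_t=\max\{\alpha_1X_{t-1},\ldots,\alpha_pX_{t-p},\beta_0Z_t,\ldots,\beta_qZ_{t-q}\},$$

where $\beta_0=1$ and the $Z_t$ are independent with $\Pr(Z_t\le z)=\exp(-\gamma/z)$ for $z>0$. When $0<\alpha_i<1$ for all $i$, the stationary solution is $X_t=\max_{\tau\ge0}\gamma_\tau Z_{t-\tau}$ (Davis and Resnick, 1989), where

$$\gamma_\tau=\max\{\beta_\tau,\alpha_1\gamma_{\tau-1},\ldots,\alpha_p\gamma_{\tau-p}\},\qquad\tau\ge0.\tag{2.1}$$

Here $\beta_\tau=0$ for $\tau>q$ and $\gamma_\tau=0$ for $\tau<0$. Equivalently, $\gamma_\tau$ is the largest product $\beta_j\alpha_{i_1}\cdots\alpha_{i_n}$ with $j+i_1+\cdots+i_n=\tau$. We take $\gamma=1/\sum_\tau\gamma_\tau$, which gives unit Fréchet margins. We call $\psi_\tau=\gamma\gamma_\tau$ the *profile* of the process.

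A coefficient that is dominated in recursion (2.1) has no effect on the process. To exclude this trivial source of ambiguity we impose

$$0<\alpha_k<1\quad(1\le k\le p),\qquad \alpha_k>\alpha_i\alpha_{k-i}\quad(1\le i<k\le p),\tag{2.2}$$

$$\beta_j>\alpha_i\beta_{j-i}\qquad(1\le j\le q,\ 1\le i\le\min\{p,j\}).\tag{2.3}$$

Let $\Omega_{p,q}$ be the open subset of $\mathbb R^{p+q}$ defined by these constraints. It lies inside the parameter space of D'Arcy and Tawn (2024), whose condition $\beta_j>\alpha_j$ is the case $i=j$ of (2.3). On $\Omega_{p,q}$ we have $\gamma_j=\beta_j$ for $0\le j\le q$.

**Remark 1.** By Propositions 2 and 3 of D'Arcy and Tawn (2024), the extremal index and the coefficients $\chi_\kappa=\lim_{u\to\infty}\Pr(X_{t+\kappa}>u\mid X_t>u)$ are

$$\theta=\max_\tau\psi_\tau,\qquad\chi_\kappa=\sum_{\tau\ge0}\min\{\psi_\tau,\psi_{\tau+\kappa}\}.\tag{2.4}$$

**Remark 2.** Independence of the innovations gives

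$$-\log\Pr(X_t\le z,\,X_{t+\kappa}\le z')=\sum_{\tau\in\mathbb Z}\max\{\psi_\tau/z,\psi_{\tau+\kappa}/z'\}.\tag{2.5}$$

Set $z'=1$ and subtract $1/z$ to obtain $\sum_{\tau\in\mathbb Z}(\psi_{\tau+\kappa}-\psi_\tau/z)_+$. By dominated convergence, this tends to $\psi_0+\cdots+\psi_{\kappa-1}$ as $z\downarrow0$. So the law of the process determines its profile. Identification through bivariate distributions is a known idea; see Zhang and Smith (2010).

## 3 Models with identical extremal measures

A *fibre* is the set of all parameters in $\Omega_{p,q}$ that have a given value of the infinite sequence $(\theta,\chi_1,\chi_2,\ldots)$. We define

$$D(p,q)=p+q-\max\{\dim\mathcal F:\mathcal F\text{ is a fibre}\},$$

where $\dim$ is topological dimension. This is the worst-case number of parameters that the extremal moments determine. If the moments identified the model up to finitely many alternatives, we would have $D(p,q)=p+q$.

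### 3.1 Saw-tooth models

Our models rise to their peak through a series of surges. Each surge is higher than the last, and is followed by a short recession that keeps pace with the final one.

Let $\phi_n$ be the autoregressive response, defined by $\phi_0=1$ and $\phi_n=\max_{1\le i\le\min\{p,n\}}\alpha_i\phi_{n-i}$. Write $q=m_1+\cdots+m_S$ with positive integers $m_s$, and put $t_0=0$ and $t_s=m_1+\cdots+m_s$. We call $\{t_{s-1},\ldots,t_s-1\}$ the $s$th *tooth*. For $j=t_{s-1}+i$ with $0\le i<m_s$, set

$$y_j=\beta_j/\beta_q,\qquad n_j=q-t_s+i.$$

As $\beta_0=1$, the ratios $y_0,\ldots,y_{q-1}$ are a reparametrisation of $\beta_1,\ldots,\beta_q$. Let $\mathcal O$ be the set of parameters in $\Omega_{p,q}$ such that

$$\alpha_1>\cdots>\alpha_p,\qquad\phi_{n_j+1}<y_j<\phi_{n_j}\quad(0\le j<q).\tag{3.1}$$

For each tooth $s$, and for each distinct tooth length $m$ and each $0\le i<\lfloor m/2\rfloor$, define

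$$T_s=\sum_{j=t_{s-1}}^{t_s-1}y_j,\qquad W_{m,i}=\sum_{s:\,m_s=m}\big(y_{t_{s-1}+i}-y_{t_s-1-i}\big).\tag{3.2}$$

The number of these linear forms is

$$N=S+\sum_{m\text{ a distinct tooth length}}\lfloor m/2\rfloor.$$

**Proposition 1.** *Let $p,q\ge1$.*

*(i) The set $\mathcal O$ is open. Every strictly decreasing $\boldsymbol\alpha$ satisfying (2.2) occurs in $\mathcal O$.*

*(ii) Distinct parameters in $\mathcal O$ give processes with distinct laws.*

*(iii) On $\mathcal O$, the sequence $(\theta,\chi_1,\chi_2,\ldots)$ is a function of $\boldsymbol\alpha$ and the $N$ forms (3.2). Hence every point of $\mathcal O$ lies in a family of dimension at least $q-N$ on which $\boldsymbol\alpha$, $\theta$ and all the $\chi_\kappa$ are constant.*

*(iv) The smallest value of $N$, over the choice of teeth, is at most $\sqrt{2q}+2(2q)^{1/4}+2$. It is at most $\sqrt{2q}$ when $q$ is twice a square, and it is less than $q$ whenever $q\ge3$.*

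With teeth of equal length, the $y_j$ can be arranged in a table with one row for each tooth. Any two such tables in $\mathcal O$ with the same $\boldsymbol\alpha$, the same row totals and the same column totals have identical extremal moments.

### 3.2 Optimality of the square-root order

The next result shows that no other construction, whether on an open set or at exceptional parameter values, can improve on the order $\sqrt q$ when $p$ is fixed.

**Proposition 2.** *For all $p,q\ge1$, every fibre in $\Omega_{p,q}$ has dimension at most $p+q+1-\sqrt q/(6p^3)$. When $p=1$, every fibre has dimension at most $q+3-\sqrt q/2$.*

Together, Propositions 1 and 2 give

$$\frac{\sqrt q}{6p^3}-1\;\le\;D(p,q)\;\le\;p+\sqrt{2q}+2(2q)^{1/4}+2.\tag{3.3}$$

Thus $D(p,q)$ has exact order $\sqrt q$ as $q\to\infty$ with $p$ fixed. For $p=1$, the limit points of $D(1,q)/\sqrt q$ lie between $1/2$ and $\sqrt2$.

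## 4 Inference

The objective function of D'Arcy and Tawn (2024, Section 5.2) is a weighted sum of two terms. The first involves the parameters only through $\theta$ and finitely many $\chi_\kappa$. The second involves only $\boldsymbol\alpha$. The objective is therefore constant along each family in Proposition 1(iii), for every data set and every choice of lags and weights. For all $p\ge1$ and $q\ge3$ there is an open set of parameters none of which can be an isolated minimiser.

Using the model's sub-asymptotic coefficients $\Pr(X_{t+\kappa}>u\mid X_t>u)$ does not help. By (2.5),

$$\Pr(X_t\le u,\,X_{t+\kappa}\le u)=\exp\{-(2-\chi_\kappa)/u\},$$

so these coefficients are constant along the families at every threshold $u$.

The undetermined parameters affect flood durations. Consider the limiting probability that an exceedance is followed by $q-1$ consecutive further exceedances,

$$\lambda_q=\lim_{u\to\infty}\Pr(X_2>u,\ldots,X_q>u\mid X_1>u).$$

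**Proposition 3.** *Let $p=1$, $q\ge3$ and $c<q+1$. There are two models in $\mathcal O$, with a single tooth, that share $\alpha_1$, $\theta$ and every $\chi_\kappa$, and whose values of $\lambda_q$ have ratio greater than $c$.*

The proof takes $\alpha_1$ small, so both probabilities are small when the ratio is close to $q+1$.

Identification can be restored by using two different thresholds. Expression (2.5) and Remark 2 give

$$\lim_{z\downarrow0}\lim_{u\to\infty}\Pr(X_t\le zu\mid X_{t+\kappa}>u)=\psi_0+\cdots+\psi_{\kappa-1}.$$

By the proof of Proposition 1(ii), these quantities for $\kappa=1,\ldots,p+q+1$ determine the parameters on $\mathcal O$.

## 5 Illustrative examples

Take $(p,q)=(1,3)$, $\alpha_1=1/2$ and a single tooth. The moments depend on the moving average coefficients only through $y_0+y_1+y_2$ and $y_0-y_2$, so they do not change in the direction $(1,-2,1)$. Table 1 shows two models on such a line. In both, $321\psi_\tau$ takes the values $100,50,25,\ldots$ from $\tau=3$ onwards, and $321\chi_\kappa=100\cdot2^{4-\kappa}$ for $\kappa\ge4$.

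| $(\beta_0,\beta_1,\beta_2,\beta_3)$ | $321\theta$ | $321\chi_1$ | $321\chi_2$ | $321\chi_3$ | $321\lambda_3$ |
|---|---|---|---|---|---|
| $(60,40,21,100)/60$ | 100 | 182 | 132 | 146 | 113 |
| $(62,36,23,100)/62$ | 100 | 182 | 132 | 146 | 119 |

*Table 1: Two Max-ARMA$(1,3)$ processes with identical extremal moments. All values are exact.*

For a slower rise, take $q=50$ with five teeth of length ten. Then $N=10$, so at least 40 of the 50 moving average parameters are undetermined. This holds for any decreasing $\boldsymbol\alpha$ satisfying (2.2), such as the vector $(0.85,0.77,0.7)$ used in the simulations of D'Arcy and Tawn (2024).

## 6 Proofs

Propositions 1 and 2 both use the piecewise linearity of expression (2.4). Let $(x_\tau)_{\tau\ge0}$ be a positive summable sequence, and put

$$C_\kappa=\sum_{\tau\ge0}\min\{x_\tau,x_{\tau+\kappa}\},\qquad\kappa\ge0.$$

Let $J$ be a finite set of indices such that each $x_j$, $j\in J$, differs from every other term of the sequence. For $j\in J$ define

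$$B_j=\{\tau\ge0:x_\tau\ge x_j\},\qquad v_j(0)=1,\qquad v_j(\kappa)=\mathbf 1_{B_j}(j-\kappa)+\mathbf 1_{B_j}(j+\kappa)\quad(\kappa\ge1).$$

Assigning each pair $\{\tau,\tau+\kappa\}$ to its smaller term gives

$$C_\kappa=H_\kappa+\sum_{j\in J}x_jv_j(\kappa),\tag{6.1}$$

where $H_\kappa$ collects the pairs whose minimum is attained outside $J$. Each $H_\kappa$ is a linear combination of the $x_\tau$ with $\tau\notin J$. Its coefficients, and the vectors $v_j$, depend only on the ordering of the terms.

### 6.1 Proof of Proposition 1

Suppose that $\boldsymbol\alpha$ is strictly decreasing and satisfies (2.2). By induction, $\phi_i=\alpha_i$ for $1\le i\le p$. The sequence $\phi_n$ is also strictly decreasing. Indeed, $\phi_{n+1}=\alpha_i\phi_{n+1-i}$ for some $i$. This is less than $\phi_n$ if $i=1$, and is less than $\alpha_{i-1}\phi_{n+1-i}\le\phi_n$ if $i>1$.

The numbers $n_j$ form a permutation of $0,\ldots,q-1$, with the $s$th tooth taking the values $q-t_s,\ldots,q-t_{s-1}-1$ in increasing order. So (3.1) implies three facts:

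- the $y_j$ decrease within each tooth;
- every value in a tooth is smaller than every value in a later tooth;
- every $y_j$ with $j<q$ is smaller than $y_q:=1$.

**Part (i).** The set $\mathcal O$ is defined by finitely many strict inequalities between continuous functions, so it is open. Given $\boldsymbol\alpha$, take

$$y_j=\{1+(j+1)\varepsilon\}\phi_{n_j+1},\qquad0\le j<q.$$

This satisfies (3.1) for small $\varepsilon>0$. Constraint (2.3) reads $y_j>\alpha_iy_{j-i}$. If $j-i$ and $j$ lie in the same tooth, then $n_{j-i}=n_j-i$, and the constraint follows from $\phi_{n_j+1}\ge\alpha_i\phi_{n_j+1-i}$. In all other cases $y_j>y_{j-i}$, which suffices.

**Part (ii).** We claim that on $\mathcal O$

$$\gamma_{q+n}=\beta_q\phi_n,\qquad n\ge0.\tag{6.2}$$

This holds for $n=0$. For $n\ge1$ we have $\gamma_{q+n}=\max_i\alpha_i\gamma_{q+n-i}$. By induction, the terms with $i\le n$ have maximum $\beta_q\phi_n$. A term with $i>n$ is at most $\alpha_i\beta_q<\alpha_n\beta_q=\beta_q\phi_n$. This proves the claim.

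It follows that $\beta_j=\psi_j/\psi_0$ and $\alpha_i=\psi_{q+i}/\psi_q$. Remark 2 completes the proof.

**Part (iii).** Apply (6.1) with $x_\tau=\gamma_\tau/\beta_q$ and $J=\{0,\ldots,q-1\}$. Then $x_j=y_j$ for $j\in J$, and $x_{q+n}=\phi_n$ by (6.2). The ordering of these terms is the same throughout $\mathcal O$, so $H_\kappa$ is a function of $\boldsymbol\alpha$ alone.

For $j=t_{s-1}+i$ in the $s$th tooth,

$$B_j=\{t_{s-1},\ldots,j\}\cup\{t_s,\ldots,q+n_j\}.$$

The distance from $j$ to the right end of this set is

$$k_s:=q+n_j-j=2q-t_s-t_{s-1}\ge m_s,$$

which does not depend on $i$. Hence, for all $\kappa\ge0$,

$$v_j(\kappa)=\mathbf 1\{\kappa\le k_s\}+\big[\mathbf 1\{\kappa\le i\}-\mathbf 1\{\kappa\le m_s-1-i\}\big].$$

The bracket depends on $s$ only through $m_s$, and it changes sign when $i$ is replaced by $m_s-1-i$. Summing over $j$ gives

$$C_\kappa=H_\kappa(\boldsymbol\alpha)+\sum_{s=1}^ST_s\mathbf 1\{\kappa\le k_s\}+\sum_m\sum_{i=0}^{\lfloor m/2\rfloor-1}W_{m,i}\big[\mathbf 1\{\kappa\le i\}-\mathbf 1\{\kappa\le m-1-i\}\big].$$

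By (2.4), $\theta=1/C_0$ and $\chi_\kappa=C_\kappa/C_0$, which proves the first statement. Fixing $\boldsymbol\alpha$ and the forms (3.2) restricts $(y_0,\ldots,y_{q-1})$ to an affine subspace of dimension at least $q-N$. As $\mathcal O$ is open, the second statement follows.

**Part (iv).** A single tooth gives $N=1+\lfloor q/2\rfloor$. This is less than $q$ for $q\ge3$, and it also settles the case $q=1$.

For $q\ge2$, let $n=\lfloor\sqrt{q/2}\rfloor$ and use $\lfloor q/(2n)\rfloor$ teeth of length $2n$. Their contribution to $N$ is at most

$$\frac q{2n}+n=\sqrt{2q}+\frac{(\sqrt{q/2}-n)^2}{n}<\sqrt{2q}+1.$$

If $q=2n^2$, nothing is left over and $N=\sqrt{2q}$.

In general, $e<\sqrt{2q}$ indices remain. If $e>0$, put $m=\lceil\sqrt e\rceil$ and divide these indices into at most $m$ teeth, all of length $m$ except possibly one shorter tooth. These teeth contribute at most

$$m+\lfloor m/2\rfloor+\lfloor(m-1)/2\rfloor=2m-1<2\sqrt e+1.$$

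Adding the two contributions gives the result. ∎

### 6.2 Proof of Proposition 2

The bound is trivial for $q<p$, so assume that $q\ge p$. Set

$$J=\{0,\ldots,q-p\},\qquad Q=q+(p-1)^2.$$

We show that the vectors $v_j$, $j\in J$, always span a space of dimension at least of order $\sqrt q$. The only property of the recession that we need is the following form of the periodicity of knapsack functions (Gilmore and Gomory, 1966).

**Lemma 1.** *Let $d\in\{1,\ldots,p\}$ maximise $\alpha_d^{1/d}$. Then $\psi_{\tau+d}=\alpha_d\psi_\tau$ for all $\tau\ge Q$.*

*Proof.* Among the products attaining $\gamma_{\tau+d}$, choose one with the fewest factors $\alpha_i$ having $i\ne d$. Suppose that there are $d$ or more such factors. Then some non-empty subcollection of them has indices summing to a multiple of $d$. Replacing it by copies of $\alpha_d$ does not decrease the product, which is a contradiction.

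So these factors, together with the factor $\beta_j$, account for a lag of at most $q+(d-1)p<Q+d$. The product must therefore contain $\alpha_d$, giving $\gamma_{\tau+d}\le\alpha_d\gamma_\tau$. The reverse inequality follows from (2.1). ∎

**Lemma 2.** *Let $1\le d\le p$ and $0<\rho<1$. Let $(x_\tau)_{\tau\ge0}$ be positive, with $x_{\tau+d}=\rho x_\tau$ for $\tau\ge Q$, and suppose that each $x_j$, $j\in J$, differs from every other term. If $r$ is the dimension of the span of $\{v_j:j\in J\}$, then $q\le30p^6r^2$. If $p=1$, then $q\le(2r+1)^2+r$.*

*Proof.* List $J$ in decreasing order of $x_j$. The words "earlier" and "next" refer to this list. The finite sets $B_j$ grow along the list, so $a_j=\min B_j$ is non-increasing and $b_j=\max B_j$ is non-decreasing.

The *degree* of a non-zero, finitely supported sequence is the largest index at which it is non-zero. By Gaussian elimination, the non-zero members of an $n$-dimensional space of such sequences have exactly $n$ distinct degrees. Let $U$ be the set of degrees in the span of the $v_j$. Then $|U|=r$ and

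$$\deg v_j=\max\{j-a_j,\,b_j-j\}\in U.\tag{6.3}$$

**Step 1: the left end takes few values.** Call $j\in J$ a *left record* if $j=a_j$, and a *right record* if $j=b_j$. For a record of either kind, $\deg v_j=b_j-a_j$. This exceeds $b_{j'}-a_{j'}$ for every earlier $j'$, because $j\notin B_{j'}$. Records therefore have distinct degrees, and there are at most $r$ of them.

Each value $\ell=a_j$ lies in $J$ and satisfies $B_\ell\subseteq B_j$, so it is a left record. Thus $a_j$ takes at most $r$ values. Similarly, any value of $b_j$ that lies in $J$ is a right record.

**Step 2: removing the recession.** For $\tau\in\mathbb Z$, define

$$f_j(\tau)=\mathbf 1_{B_j}(\tau)-\mathbf 1_{B_j}(\tau-d),\qquad g_j(\tau)=\mathbf 1_{B_j}(\tau)-\mathbf 1_{B_j}(\tau+d).$$

Then, for $\kappa\ge1$,

$$w_j(\kappa):=v_j(\kappa)-v_j(\kappa+d)=f_j(j-\kappa)+g_j(j+\kappa).\tag{6.4}$$

Note that $f_j(a_j)=1$ and that $f_j$ vanishes below $a_j$. Let $c_j$ be the largest $\tau<Q$ with $g_j(\tau)\ne0$. It exists because $g_j(a_j-d)=-1$.

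To control $g_j$ from $Q$ onwards, let

$$G=\{\tau-\tau':\tau,\tau'\ge Q,\ \rho<x_\tau/x_{\tau'}<1/\rho\}.$$

Fix the residues of $\tau$ and $\tau'$ modulo $d$. Increasing $\tau-\tau'$ by $d$ multiplies the ratio by $\rho$. So each pair of distinct residues contributes at most two elements to $G$, and equal residues contribute only $0$. Hence $0\in G$ and $|G|\le2d(d-1)+1\le2p^2-1$.

Suppose that $\tau\ge Q$ and $g_j(\tau)\ne0$. As $x_{\tau+d}=\rho x_\tau$, this means that $x_j\le x_\tau<x_j/\rho$. Then $b_j\ge Q$, and $x_{b_j}$ satisfies the same two inequalities. We conclude that

$$\tau\ge Q\text{ and }g_j(\tau)\ne0\quad\Longrightarrow\quad\tau-b_j\in G.\tag{6.5}$$

Let $K$ be the set of positive integers outside the sumset $U+G$. The restrictions $w_j|_K$ are the images of the $v_j$ under one linear map, so they span a space of dimension at most $r$. Let $U'$ be the set of degrees in that space, with the indices in $K$ keeping their original labels. Put

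$$V=\{0\}\cup(U+G)\cup U',\qquad R=|V|.$$

Then $U\subseteq V$ and $R\le2p^2r+1$.

**Step 3: three types of index.** We claim that every $j\in J$ satisfies at least one of the following.

- (A) $j-a_j\in V$.
- (B) $b_j-j\in U$, $\;c_j>j$ and $c_j-j\in V$.
- (C) $b_j-j\in U$, $\;c_j-j=j-a_j>0$ and $g_j(c_j)=-1$.

Suppose that (A) fails. Then $j-a_j\in K$, and $b_j-j\in U$ by (6.3). By (6.5), $g_j(j+\kappa)=0$ whenever $\kappa\in K$ and $j+\kappa\ge Q$. So, for $\kappa\in K$, the second term of (6.4) vanishes if $\kappa>c_j-j$. The first term vanishes if $\kappa>j-a_j$ and equals $1$ if $\kappa=j-a_j$.

Suppose that $c_j-j<j-a_j$, or that these are equal and $g_j(c_j)=1$. Then $w_j|_K$ has degree $j-a_j$, so $j-a_j\in U'$, which is a contradiction. If they are equal and $g_j(c_j)=-1$, then (C) holds.

Finally, suppose that $c_j-j>j-a_j$. Either $c_j-j\in U+G$, or $c_j-j$ lies in $K$ and is the degree of $w_j|_K$. In both cases (B) holds. This proves the claim.

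By Step 1, at most $rR$ indices have type (A).

**Step 4: the movement of $c_j$.** Divide the list into *epochs*, the maximal runs on which

$$B_j\cap\{q-p+1,\ldots,Q+d-1\}$$

is constant. The set in braces has at most $p^2$ elements, so there are at most $p^2+1$ epochs.

Let $j$ be the next index after $j'$, in the same epoch. The only element of $B_j\setminus B_{j'}$ below $Q+d$ is $j$. So, on $\{\tau<Q\}$, the difference $g_j-g_{j'}$ is $1$ at $j$, is $-1$ at $j-d$, and is zero elsewhere. There are three cases.

- If $j<c_{j'}$, then $c_j=c_{j'}$ and $g_j(c_j)=g_{j'}(c_{j'})$.
- If $j=c_{j'}$, then $c_j\le c_{j'}$. This case cannot occur when $g_{j'}(c_{j'})=1$, since then $c_{j'}\in B_{j'}$.
- If $j>c_{j'}$, then $c_j=j$ and $g_j(c_j)=1$. We call such an index $j$ a *jump*.

Each epoch therefore has an early part, before its first jump, in which $c_j$ is non-increasing. In the remaining late part, $c_j$ equals the most recent jump and $g_j(c_j)=1$.

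**Step 5: counting types (B) and (C).** Consider the early part of an epoch. Here $b_j$ is non-decreasing and $c_j$ is non-increasing, so $b_j-c_j$ determines $b_j$. The pair $(b_j-j,\,c_j-j)$ therefore determines $j$, and at most $rR$ indices have type (B).

Indices of type (C) satisfy $j=(a_j+c_j)/2$, so in the early part they strictly decrease along the list. Their values $b_j-j\in U$ are then distinct, so there are at most $r$ of them.

In the late part no index has type (C). A jump $\ell$ has $c_\ell=\ell$, so it has type (A). Successive jumps increase and $a_\ell$ does not, so their values $\ell-a_\ell\in V$ are distinct. There are thus at most $R$ jumps. An index of type (B) is a jump minus an element of $V$, so there are at most $R^2$ such indices.

Adding these counts and using $R\le3p^2r$,

$$q-p+1\le rR+(p^2+1)(rR+r+R^2)\le29p^6r^2.$$

Hence $q\le30p^6r^2$.

**Step 6: the case $p=1$.** Now $d=1$, $Q=q$ and $R\le2r+1$. There are at most two epochs, with $q\notin B_j$ in the first and $q\in B_j$ in the second.

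Let $L$ and $L'$ be the numbers of left and right records. Only the first index in the list can be both, so $L+L'\le r+1$. At most $LR$ indices have type (A). In the first epoch $B_j\subseteq J$, so $b_j$ is a right record, and at most $L'r\le L'R$ of its indices have $b_j-j\in U$.

The second epoch has no jumps. Indeed, a jump $j$ has $j+1\notin B_j$ and $g_j(\tau)=0$ for $j<\tau<q$, which forces $q\notin B_j$. By Step 5, this epoch has at most $rR+r$ indices of types (B) and (C). Hence

$$q\le(r+1)R+rR+r\le(2r+1)^2+r.\qquad∎$$

**Completion of the proof.** Let $r_0=\sqrt q/(6p^3)$ if $p\ge2$, and $r_0=\max\{\sqrt q/6,\,\sqrt q/2-1\}$ if $p=1$. Lemma 2 gives $r\ge r_0$ in every case.

We use two results for separable metric spaces from Hurewicz and Wallman (1941, Theorems III 2 and VI 7).

- A countable union of closed sets of dimension at most $n$ has dimension at most $n$.
- If a continuous map from a compact space into $\mathbb R^k$ has level sets of dimension at most $n$, then the space has dimension at most $n+k$.

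The profile and the moments are continuous on $\Omega_{p,q}$, since the $\gamma_\tau$ are continuous and are bounded, locally uniformly, by a decaying geometric sequence. A fibre is thus a countable union of compact sets. It suffices to bound the dimension of a compact subset $\mathcal K$ of a fibre.

Map $\mathcal K$ into $\mathbb R^{2p}$ by $(\boldsymbol\alpha,\psi_{q-p+1},\ldots,\psi_q)$, and fix a level set of this map. By (2.1), every $\psi_\tau$ with $\tau>q-p$ is constant on the level set. As $\beta_j=\psi_j/\psi_0$, the coordinates $(\psi_j)_{j\in J}$ map the level set homeomorphically onto a compact set $\mathcal L\subset(0,\infty)^J$.

Extend each $x\in(0,\infty)^J$ to a sequence by setting $x_\tau=\psi_\tau$ for $\tau>q-p$. The hyperplanes $x_j=x_\tau$, for $j\in J$ and $\tau\ne j$, form a locally finite arrangement in $(0,\infty)^J$, because $\psi_\tau\to0$. So $\mathcal L$ is covered by the closures of finitely many open cells of this arrangement.

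On each cell, (6.1) holds with fixed $H_\kappa$ and $v_j$, and by continuity it also holds on the closure. By Lemmas 1 and 2, these $v_j$ have rank at least $r_0$. On $\mathcal L$, the quantities $C_0=1$ and $C_\kappa=\chi_\kappa$ are constant. The part of $\mathcal L$ in each closed cell therefore lies in an affine subspace of dimension at most $|J|-r_0$.

The two dimension results now give $\dim\mathcal L\le|J|-r_0$ and

$$\dim\mathcal K\le2p+|J|-r_0=p+q+1-r_0.$$

Both stated bounds follow. ∎

### 6.3 Proof of Proposition 3

Inclusion–exclusion, applied to the multivariate version of (2.5), gives

$$\lambda_q=\sum_{\tau\ge0}\min\{\psi_\tau,\ldots,\psi_{\tau+q-1}\}.$$

Take a single tooth and write $\rho=\alpha_1$. The set $\mathcal O$ is then defined by $\rho^{j+1}<y_j<\rho^j$ for $0\le j<q$, together with $y_j>\rho y_{j-1}$ for $1\le j<q$.

In the sequence $\gamma_\tau/\beta_q$, each of the first $q$ windows of length $q$ has minimum $y_{q-1}$. The window starting at $q+n$ has minimum $\rho^{n+q-1}$. Since $\psi_q=\theta$,

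$$\lambda_q=\theta\Big(qy_{q-1}+\frac{\rho^{q-1}}{1-\rho}\Big).\tag{6.6}$$

For the first model take $y_j=(j+1)\rho^{j+1/2}$, which lies in $\mathcal O$ for small $\rho$. For the second, fix $0<h<1$ and put $\varepsilon=h\rho^{q-1}$. Add $\varepsilon$ to each of $y_0$ and $y_{q-1}$, and subtract $\varepsilon$ from each of $y_1$ and $y_{q-2}$, so that $2\varepsilon$ is subtracted from $y_1$ when $q=3$.

This leaves the forms (3.2) unchanged. For $j\le q-2$, the relative change in $y_j$ is $O(\rho^{1/2})$, while $y_{q-1}$ becomes $(h+q\rho^{1/2})\rho^{q-1}$. So the second model also lies in $\mathcal O$ for small $\rho$, and the two models share their moments by Proposition 1(iii).

By (6.6), the ratio of their values of $\lambda_q$ tends to $qh+1$ as $\rho\downarrow0$. Taking $h$ close to $1$ completes the proof. ∎

## 7 Discussion

Expression (3.3) describes the worst case, and other profiles behave much better. Suppose that the profile has distinct terms and rises to a single peak before falling. Each $B_j$ is then an interval with $j$ at one end, so $\chi_\kappa-\chi_{\kappa+1}$ is the $(\kappa+1)$th largest term of the profile and no continuous ambiguity in the profile remains. The loss of information in Proposition 1 comes from repeated surges on the rising limb. The model fitted to the Thames by D'Arcy and Tawn (2024) does not lie in $\mathcal O$, although its order admits such a set. Our results show that no choice of lags can justify the method over the whole parameter space once $q\ge3$. A general fit needs shape constraints or moments of a different kind, such as those in Section 4.

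Two questions remain. We have not found the leading constant in (3.3), even for $p=1$, where our bounds differ asymptotically by a factor of $2\sqrt2$. We also do not know the correct dependence on $p$, and our bounds do not match when $p$ grows with $q$.
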